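\documentclass[smallextended,envcountsect,envcountsame,runningheads]{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\smartqed
\spnewtheorem{assump}[theorem]{Assumption}{\bfseries}{\itshape}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\llo}{\underline{\lambda}_S}
\newcommand{\lhi}{\overline{\lambda}_S}
\newcommand{\pred}{\mathrm{pred}}

\title{A Potential-function Proof of the Complexity of Random-subspace Ellipsoidal Trust-region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Potential-function Proof for RETRO}
\institute{}
\journalname{}

\begin{document}

\maketitle

\begin{abstract}
    RETRO is a derivative-free method of Chen and Xie that computes steps in random subspaces within ellipsoidal trust regions. Their main theorem bounds the tail and the mean of the number of iterations needed to bring the gradient norm down to $\epsilon$. Its proof counts several overlapping classes of iterations. We replace the counting by a single one-step inequality for a potential, which adds to the objective gap the number of updates separating the trust-region size from a reference value. Under the same assumptions, we obtain the same exponential tail bound with the same constants, and an $\mathcal O(\epsilon^{-2})$ bound on the mean that is smaller by a factor of at least two. Almost-sure liminf convergence follows from the estimate that gives the tail bound. The proof is self-contained and uses no property of the shape update other than its eigenvalue bounds.
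\end{abstract}

\keywords{Derivative-free optimization \and Randomized subspace methods \and Trust-region methods \and Drift analysis}
\subclass{90C56 \and 65K05 \and 90C60}

\section{Introduction}
    This paper concerns the problem
    \begin{equation*}
        \min_{\bs x\in\mathbb R^n} f(\bs x),
    \end{equation*}
    for a smooth function $f$ whose values, but not derivatives, can be computed. When $n$ is large, random-subspace trust-region methods save evaluations by modeling $f$ along only a few directions at a time~\cite{cartis2023scalable,chen2024qfully,dzahini2024stochastic}. Chen and Xie~\cite{chen2026retro} recently proposed a method of this kind with ellipsoidal trust regions, called RETRO. They proved that the first iteration $K_\epsilon$ with gradient norm at most $\epsilon$ has an explicit exponential tail and mean $\mathcal O(\epsilon^{-2})$, provided that the subspaces are well aligned with the gradient often enough.

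    The difficulty in such a result is that poorly aligned subspaces can make the trust region arbitrarily small. A common remedy, due to Cartis and Scheinberg~\cite{cartis2018global} and developed in~\cite{cartis2022randomised,cartis2023scalable,jin2024high,xie2026adaptive}, is to sort the iterations by model quality, outcome, and step size, and then compare the sizes of the resulting classes. Chen and Xie follow this route. They telescope two truncated logarithms of the size parameter, obtain two counting inequalities, and combine these with a third count based on the decrease in $f$. They then apply a Chernoff lemma, sum the tail to bound the mean, and restart the argument at every iteration to prove almost-sure convergence.

    Two other routes are known for related algorithms. The shortest that we know is that of Gratton, Royer, Vicente, and Zhang~\cite{gratton2015direct,gratton2018complexity}. They first bound the sum of the squared step sizes, and then use that bound in a second summation, over logarithms of step sizes, to count the good iterations. Blanchet, Cartis, Menickelly, and Scheinberg~\cite{blanchet2019convergence} combine the objective and the squared radius into a potential. Its expected decrease vanishes with the radius, so a renewal-reward argument is also needed. Neither analysis is stated for RETRO, and their constants differ from those of~\cite{chen2026retro}.

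    We give a proof with one telescoping sum and no classes of iterations to count. We construct a nonnegative potential that rises by at most a constant $q<1$ in every iteration and falls by at least $1-q$ in every aligned iteration. Its initial value is exactly the constant in the theorem of Chen and Xie. The tail bound, the bound on the mean, and almost-sure convergence each follow in a few lines. The potential also makes it unnecessary to analyze how the shape update interacts with the cap on the trust-region size.

    The form of the potential is borrowed from Akimoto, Auger, and Glasmachers~\cite{akimoto2018drift}, who added a two-sided logarithmic step-size penalty to a progress measure in order to analyze an evolution strategy. The two sides of our penalty are rescalings of the logarithms that Chen and Xie sum separately. The local estimates in Lemma~\ref{lem:local} and the three cases in Lemma~\ref{lem:drift} also come from their paper. The probabilistic steps are the standard exponential-moment and additive-drift arguments~\cite{gratton2015direct,hajek1982hitting,he2001drift}. Our contribution is the one-step inequality of Lemma~\ref{lem:drift} and the shorter proof that it permits. Every step is proved below.

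    After fixing notation, we recall RETRO in Section~\ref{sec:framework}. Section~\ref{sec:analysis} contains the assumptions and the proof, and Section~\ref{sec:conclusion} gives a summary.

\subsection{Notation}
    Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces. The least eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$. We keep the symbols of~\cite{chen2026retro}, except that $\ginc^{\mathrm{ful}}$, $\gdec^{\mathrm{ful}}$, $\widehat r_k^{\mathrm{out}}$, and $\Delta_*(\epsilon)$ are shortened to $\ginc$, $\gdec$, $r_k$, and $\Delta_*$.

\section{The RETRO framework}\label{sec:framework}
    We first recall how the size of the trust region and the quality of a subspace are measured, and then describe one iteration.

\subsection{Ellipsoidal geometry and subspace alignment}
    At the iterate $\bs x_k$, the admissible steps satisfy $\bs s^\top\bs S_k\bs s\le\Delta_k^2$. Here $\Delta_k>0$ is the size parameter, and the shape matrix $\bs S_k$ is symmetric with eigenvalues in a fixed interval $[\llo,\lhi]\subset(0,\infty)$. Steps have the form $\bs s=\bs Q_k\widehat{\bs s}$, where $\bs Q_k\in\mathbb R^{n\times p}$ has orthonormal columns. Put
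    \begin{equation*}
        \bs P_k:=(\bs Q_k^\top\bs S_k\bs Q_k)^{-1/2}~~~\text{and}~~~r_k:=\Delta_k\|\bs P_k\|.
    \end{equation*}
    Every admissible $\widehat{\bs s}$ then satisfies $\|\widehat{\bs s}\|\le r_k$, and
    \begin{equation}\label{eq:P}
        \lhi^{\,-1/2}\le\|\bs P_k\|\le\llo^{-1/2}.
    \end{equation}
    Given a model $\widehat m_k$ of $\widehat{\bs s}\mapsto f(\bs x_k+\bs Q_k\widehat{\bs s})$, the scaled model and true gradient norms are
    \begin{equation*}
        g_k:=\|\bs P_k\nabla\widehat m_k(\bs 0)\|~~~\text{and}~~~h_k:=\|\bs P_k\bs Q_k^\top\nabla f(\bs x_k)\|.
    \end{equation*}
    The ellipsoidal subspace alignment is $\Xi_k:=h_k^2/\|\nabla f(\bs x_k)\|^2$, with $\Xi_k:=0$ at a stationary point.

\subsection{Algorithm}
    Fix $\bs x_0$, $\bs S_0$, $\Delta_0$, and parameters $0<\gdec<1<\ginc$, $0<\eta_1\le\eta_2<1$, $\mu>0$, and $\mathrm{radi}_{\max}>0$. Iteration $k$ consists of the following steps.
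    \begin{enumerate}
        \item Sample $\bs Q_k$ and build a polynomial model $\widehat m_k$ of degree at most two.
        \item If $r_k\le\mu g_k$, the \emph{criticality test is passed}. In that case, compute an admissible step $\widehat{\bs s}_k$ and set
        \begin{equation*}
            \pred_k:=\widehat m_k(\bs 0)-\widehat m_k(\widehat{\bs s}_k)~~~\text{and}~~~\rho_k:=\frac{f(\bs x_k)-f(\bs x_k+\bs Q_k\widehat{\bs s}_k)}{\pred_k}.
        \end{equation*}
        An iteration that passes the test is \emph{successful} if $\rho_k\ge\eta_1$ and \emph{very successful} if $\rho_k\ge\eta_2$. An iteration that fails the test or has $\rho_k<\eta_1$ is \emph{unsuccessful}.
        \item Set $\bs x_{k+1}:=\bs x_k+\bs Q_k\widehat{\bs s}_k$ if the iteration is successful, and $\bs x_{k+1}:=\bs x_k$ otherwise.
        \item Let $\gamma_k$ be $\gdec$ if the iteration is unsuccessful, $\ginc$ if it is very successful, and $1$ otherwise. Form $\bs S_{k+1}$ with eigenvalues in $[\llo,\lhi]$, and set
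        \begin{equation}\label{eq:update}
            \Delta_{k+1}:=\min\left\{\gamma_k\Delta_k,\ \mathrm{radi}_{\max}\sqrt{\lambda_{\min}(\bs S_{k+1})}\right\}.
        \end{equation}
    \end{enumerate}
    RETRO forms $\bs S_{k+1}$ by rescaling $\bs S_k$ along the sampled subspace and clipping the eigenvalues. Our analysis covers this and any other rule allowed by Step~4. As in the theorems of~\cite{chen2026retro}, the stopping radius $\mathrm{radi}_{\min}$ is zero, so the algorithm runs indefinitely.

\section{Convergence and complexity analysis}\label{sec:analysis}
    The proof has three parts. We determine what an aligned iteration achieves, express this as an inequality for a potential, and sum that inequality.

    Let $(\mathcal F_k)_{k\ge-1}$ be the filtration in which $\mathcal F_{k-1}$ records the run up to the moment before $\bs Q_k$ is drawn. Thus $\bs x_k$ is $\mathcal F_{k-1}$-measurable and $\Xi_k$ is $\mathcal F_k$-measurable. Fix $\epsilon>0$. All constants in the following assumptions are deterministic and independent of $k$.

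    \begin{assump}\label{ass:f}
        The objective is continuously differentiable, and $f\ge f_{\mathrm{low}}$ for some $f_{\mathrm{low}}\in\mathbb R$.
    \end{assump}
    \begin{assump}\label{ass:model}
        There are $\kappa_{ef},\kappa_{eg}>0$ such that, whenever $\|\widehat{\bs s}\|\le r_k$,
        \begin{align*}
            |f(\bs x_k+\bs Q_k\widehat{\bs s})-\widehat m_k(\widehat{\bs s})|&\le\kappa_{ef}r_k^2,\\
            \|\bs Q_k^\top\nabla f(\bs x_k+\bs Q_k\widehat{\bs s})-\nabla\widehat m_k(\widehat{\bs s})\|&\le\kappa_{eg}r_k.
        \end{align*}
    \end{assump}
    \begin{assump}\label{ass:hess}
        The model Hessians satisfy $\|\nabla^2\widehat m_k\|\le\kappa_H$ for some $\kappa_H\ge0$.
    \end{assump}
    \begin{assump}\label{ass:cauchy}
        For some $c_{\mathrm{tr}}\in(0,1/2]$, each computed step has
        \begin{equation*}
            \pred_k\ge c_{\mathrm{tr}}\,g_k\min\left\{\Delta_k,\frac{g_k}{\|\bs P_k\nabla^2\widehat m_k\bs P_k\|+1}\right\}.
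        \end{equation*}
    \end{assump}
    \begin{assump}\label{ass:prob}
        There are $\overline\tau_\epsilon>0$ and $\pi_\epsilon\in(0,1]$ such that $\mathbb P(\Xi_k\ge\overline\tau_\epsilon\mid\mathcal F_{k-1})\ge\pi_\epsilon$ on the event $\{\|\nabla f(\bs x_k)\|>\epsilon\}$.
    \end{assump}

    These are the assumptions of~\cite[Section~3]{chen2026retro}, without the Lipschitz continuity of $\nabla f$, which is needed only to construct models satisfying Assumptions~\ref{ass:model} and~\ref{ass:hess}. With the abbreviation $\kappa:=1+\mu\kappa_{eg}/\sqrt{\llo}$, the constants of that paper are
    \begin{align*}
        \kappa_{\mathrm{cd}}&:=c_{\mathrm{tr}}\min\Bigg\{1,\frac1{\mu\sqrt{\lhi}\,(\kappa_H/\llo+1)}\Bigg\},\\
        \Delta_*&:=\min\Bigg\{\frac{\mu\sqrt{\llo}}{2\kappa},\frac{(1-\eta_2)\kappa_{\mathrm{cd}}\llo}{4\kappa_{ef}}\Bigg\}\sqrt{\overline\tau_\epsilon}\,\epsilon,\\
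        \Delta_\epsilon&:=\ginc^{-1}\min\left\{\Delta_0,\ \gdec\Delta_*,\ \mathrm{radi}_{\max}\sqrt{\llo}\right\},\\
        C_1&:=\frac{\log\ginc}{\log(1/\gdec)},\qquad C_\gamma:=\max\{C_1,C_1^{-1}\}.
    \end{align*}
    We also write
    \begin{equation*}
        \theta:=\ginc\Delta_\epsilon,\qquad
        \delta:=\frac{\eta_1\kappa_{\mathrm{cd}}}{\kappa}\Delta_\epsilon\sqrt{\overline\tau_\epsilon}\,\epsilon,\qquad
        q:=\frac{C_\gamma}{C_\gamma+1}.
    \end{equation*}
    Iteration $k$ is called \emph{aligned} if $\|\nabla f(\bs x_k)\|>\epsilon$ and $\Xi_k\ge\overline\tau_\epsilon$, and $A_k$ is the indicator of this event.

\subsection{Successful iterations}
    If the criticality test is passed, then Inequality~\eqref{eq:P} gives $g_k\ge\Delta_k/(\mu\lhi^{1/2})$. Assumption~\ref{ass:hess} gives $\|\bs P_k\nabla^2\widehat m_k\bs P_k\|\le\kappa_H/\llo$, so Assumption~\ref{ass:cauchy} yields
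    \begin{equation}\label{eq:pred}
        \pred_k\ge\kappa_{\mathrm{cd}}\Delta_kg_k>0.
    \end{equation}
    In particular, $f(\bs x_k)$ never increases. The first lemma collects the two usual trust-region estimates, in the form given in~\cite[Section~3.1]{chen2026retro}.

    \begin{lemma}\label{lem:local}
        Let Assumptions~\ref{ass:f} to~\ref{ass:cauchy} hold, and let iteration $k$ be aligned.
        \begin{enumerate}
            \item[(i)] If it is successful and $\Delta_k\ge\Delta_\epsilon$, then $f(\bs x_k)-f(\bs x_{k+1})\ge\delta$.
            \item[(ii)] If $\Delta_k\le\Delta_*$, then it is very successful.
        \end{enumerate}
    \end{lemma}
    \begin{proof}
        Alignment, the gradient error bound at $\widehat{\bs s}=\bs0$, and Inequality~\eqref{eq:P} give
        \begin{equation}\label{eq:h}
            \sqrt{\overline\tau_\epsilon}\,\epsilon\le h_k\le g_k+(\kappa-1)\,r_k/\mu.
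        \end{equation}
        In case (i), we have $r_k/\mu\le g_k$, so $g_k\ge\sqrt{\overline\tau_\epsilon}\,\epsilon/\kappa$. By Inequality~\eqref{eq:pred}, the objective decreases by at least $\eta_1\pred_k\ge\delta$.

        In case (ii), Inequality~\eqref{eq:P} and the first entry in $\Delta_*$ give $r_k/\mu\le h_k/(2\kappa)$. Inequality~\eqref{eq:h} then gives $g_k\ge h_k/2\ge r_k/\mu$, so the criticality test is passed. The value error bounds at $\bs0$ and $\widehat{\bs s}_k$, the second entry in $\Delta_*$, and Inequality~\eqref{eq:pred} yield
        \begin{equation*}
            (1-\rho_k)\pred_k\le\frac{2\kappa_{ef}\Delta_k^2}{\llo}\le(1-\eta_2)\kappa_{\mathrm{cd}}\Delta_k\frac{h_k}2\le(1-\eta_2)\pred_k.
        \end{equation*}
        Hence $\rho_k\ge\eta_2$.\qed
    \end{proof}

\subsection{A potential function}
    By Lemma~\ref{lem:local}, an aligned iteration either lowers $f$ by at least $\delta$ or moves the size parameter toward $\theta$. To measure the second kind of progress, define
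    \begin{equation*}
        V(\Delta):=\max\left\{\frac{\log(\Delta/\theta)}{\log(1/\gdec)},\ \frac{\log(\theta/\Delta)}{\log\ginc}\right\}\ge0.
    \end{equation*}
    The maximum is the first entry when $\Delta\ge\theta$ and the second when $\Delta\le\theta$. Thus $V(\Delta)$ is the number, possibly fractional, of contractions or expansions that take $\Delta$ to $\theta$. Our potential is
    \begin{equation*}
        \Phi_k:=\frac{f(\bs x_k)-f_{\mathrm{low}}}{\delta}+(1-q)V(\Delta_k)\ge0.
    \end{equation*}
    The next lemma holds along every run, both before and after a small gradient has been found.

    \begin{lemma}\label{lem:drift}
        Let Assumptions~\ref{ass:f} to~\ref{ass:cauchy} hold. Then, for every $k\ge0$,
        \begin{equation*}
            \Phi_{k+1}\le\Phi_k+q-A_k.
        \end{equation*}
    \end{lemma}
    \begin{proof}
        The cap in Equation~\eqref{eq:update} is at least $\theta$, and $V$ is increasing on $[\theta,\infty)$. Therefore $V(\Delta_{k+1})\le V(\gamma_k\Delta_k)$.

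        Multiplying $\Delta$ by $\ginc$ changes the two entries of $V$ by $(C_1,-1)$, and multiplying it by $\gdec$ changes them by $(-1,C_1^{-1})$. Hence the second term of the potential rises by at most $(1-q)C_\gamma=q$. The first term never rises, which proves the claim when $A_k=0$.

        When $A_k=1$, at least one of the following cases occurs.
        \begin{enumerate}
            \item[(a)] The iteration is successful and $\Delta_k\ge\Delta_\epsilon$. By Lemma~\ref{lem:local}(i), the first term of the potential falls by at least $1$.
            \item[(b)] The iteration is unsuccessful. By Lemma~\ref{lem:local}(ii), $\Delta_k>\Delta_*$, so $\gdec\Delta_k>\theta$ and $V(\gamma_k\Delta_k)=V(\Delta_k)-1$.
            \item[(c)] We have $\Delta_k<\Delta_\epsilon$. Since $\Delta_\epsilon\le\Delta_*$, Lemma~\ref{lem:local}(ii) gives $\gamma_k=\ginc$. As $\ginc\Delta_k<\theta$, again $V(\gamma_k\Delta_k)=V(\Delta_k)-1$.
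        \end{enumerate}
        In each case, $\Phi_{k+1}-\Phi_k\le q-1$.\qed
    \end{proof}

\subsection{Complexity and almost-sure convergence}
    While the gradient norm exceeds $\epsilon$, Lemma~\ref{lem:drift} makes the potential fall by at least $\pi_\epsilon-q$ per iteration on average. Since $\Delta_0\ge\theta$, it starts from
    \begin{equation}\label{eq:Phi0}
        \Phi_0=\frac{(f(\bs x_0)-f_{\mathrm{low}})(1+\kappa_{eg}\mu/\sqrt{\llo})}{\eta_1\kappa_{\mathrm{cd}}\Delta_\epsilon\sqrt{\overline\tau_\epsilon}\,\epsilon}
        +\frac1{C_\gamma+1}\frac{\log(\Delta_0/(\ginc\Delta_\epsilon))}{\log(1/\gdec)}.
    \end{equation}
    This leads to the complexity theorem.

    \begin{theorem}\label{thm:main}
        Let Assumptions~\ref{ass:f} to~\ref{ass:prob} hold with
        \begin{equation*}
            d:=\pi_\epsilon-\frac{C_\gamma}{C_\gamma+1}>0,
        \end{equation*}
        and let $K_\epsilon:=\inf\{k\ge0:\|\nabla f(\bs x_k)\|\le\epsilon\}$. Then
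        \begin{equation}\label{eq:tail}
            \mathbb P(K_\epsilon\ge N)\le\exp\left(-\frac{d^2N}{8\pi_\epsilon}\right)~~~\text{for every positive integer }N\ge\frac{2\Phi_0}{d},
        \end{equation}
        and
        \begin{equation}\label{eq:mean}
            \mathbb E[K_\epsilon]\le\frac{\Phi_0}{d}.
        \end{equation}
        In particular, $\mathbb E[K_\epsilon]=\mathcal O(\epsilon^{-2})$ if $\overline\tau_\epsilon$ and $d$ stay bounded away from zero as $\epsilon\downarrow0$.
    \end{theorem}
    \begin{proof}
        Let $T_N$ be the number of indices $k<N$ with $\|\nabla f(\bs x_k)\|\le\epsilon$. Set $I_k:=1$ if $\|\nabla f(\bs x_k)\|\le\epsilon$, and $I_k:=A_k$ otherwise. Then $I_k\in\{0,1\}$ is $\mathcal F_k$-measurable, and $\mathbb E[I_k\mid\mathcal F_{k-1}]\ge\pi_\epsilon$ by Assumption~\ref{ass:prob}. Summing Lemma~\ref{lem:drift} and using $\Phi_N\ge0$ gives, along every run,
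        \begin{equation}\label{eq:sum}
            \sum_{k<N}(I_k-q)\le\Phi_0+T_N~~~\text{for all }N\ge0.
        \end{equation}

        For the tail bound, put $t:=d/(2\pi_\epsilon)$. Since $1-e^{-t}\ge t-t^2/2$ and $1-u\le e^{-u}$,
        \begin{equation*}
            \mathbb E\big[e^{-t(I_k-q)}\mid\mathcal F_{k-1}\big]\le e^{tq}\big(1-\pi_\epsilon(1-e^{-t})\big)\le e^{-td+\pi_\epsilon t^2/2}=e^{-3td/4}.
        \end{equation*}
        Inequality~\eqref{eq:sum} and successive conditioning therefore give
        \begin{equation}\label{eq:laplace}
            \mathbb E\big[e^{-tT_N}\big]\le e^{t\Phi_0}\,\mathbb E\Big[\prod_{k<N}e^{-t(I_k-q)}\Big]\le e^{t(\Phi_0-3dN/4)}.
        \end{equation}
        The left-hand side is at least $\mathbb P(T_N=0)=\mathbb P(K_\epsilon\ge N)$. When $\Phi_0\le dN/2$, the right-hand side is at most $e^{-tdN/4}$. This is Inequality~\eqref{eq:tail}.

        For the mean, apply Inequality~\eqref{eq:sum} at the index $M:=\min\{K_\epsilon,N\}$, for which $T_M=0$. Because $\{k<M\}\in\mathcal F_{k-1}$,
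        \begin{equation*}
            d\,\mathbb E[M]\le\sum_{k<N}\mathbb E\big[\mathbf 1_{\{k<M\}}(I_k-q)\big]\le\Phi_0.
        \end{equation*}
        Monotone convergence as $N\to\infty$ gives Inequality~\eqref{eq:mean}.

        Finally, if $\overline\tau_\epsilon$ is bounded away from zero, then so is $\Delta_\epsilon/\epsilon$ for small $\epsilon$. Equation~\eqref{eq:Phi0} then gives $\Phi_0=\mathcal O(\epsilon^{-2})$.\qed
    \end{proof}

    Inequality~\eqref{eq:laplace} concerns all iterates with small gradient, and not only the first. It therefore gives the convergence theorem of~\cite{chen2026retro} as well.

    \begin{theorem}\label{thm:liminf}
        If the hypotheses of Theorem~\ref{thm:main} hold for $\epsilon=1/m$ for every positive integer $m$, then $\liminf_{k\to\infty}\|\nabla f(\bs x_k)\|=0$ almost surely.
    \end{theorem}
    \begin{proof}
        Fix $\epsilon=1/m$. The right-hand side of Inequality~\eqref{eq:laplace} tends to zero and $T_N$ is nondecreasing, so $T_N\to\infty$ almost surely. That is, $\|\nabla f(\bs x_k)\|\le1/m$ infinitely often with probability one. Intersecting these events over $m$ completes the proof.\qed
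    \end{proof}

    \begin{remark}
        Theorem~\ref{thm:main} contains the complexity theorem of~\cite[Section~3.3]{chen2026retro}. The first term in Equation~\eqref{eq:Phi0} is the constant $\phi_\epsilon$ of that paper, so Inequality~\eqref{eq:tail} is its tail bound, with the same range of $N$. Its bound on $\mathbb E[K_\epsilon]$ is the least admissible $N$ plus a positive term. That bound exceeds $2\Phi_0/d$ and hence follows from Inequality~\eqref{eq:mean}.
    \end{remark}

    \begin{remark}
        With other weights, the same potential reaches the probability threshold $1/(1+C_1)$ known from~\cite{gratton2015direct,gratton2018complexity}, which is lower than $C_\gamma/(C_\gamma+1)$ when $\ginc\gdec>1$. Redefine
        \begin{equation*}
            q:=\frac1{1+C_1}~~~\text{and}~~~\delta:=\frac{\eta_1\kappa_{\mathrm{cd}}\Delta_\epsilon^2}{C_1\mu\lhi^{1/2}}.
        \end{equation*}
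        By Inequality~\eqref{eq:pred} and the lower bound on $g_k$ preceding it, every successful iteration with $\Delta_k\ge\Delta_\epsilon$ lowers $f$ by at least $C_1\delta$, whether or not it is aligned. It thus changes the potential by at most $-C_1+(1-q)C_1=q-1$. Other successful iterations do not raise $V$, and unsuccessful ones raise the potential by at most $(1-q)/C_1=q$. Cases (b) and (c) are unchanged, so Lemma~\ref{lem:drift} still holds. Both theorems therefore hold whenever $d:=\pi_\epsilon-1/(1+C_1)>0$, with the new value of $\Phi_0$. This value is again $\mathcal O(\epsilon^{-2})$ if $\overline\tau_\epsilon$ is bounded away from zero.
    \end{remark}

\section{Conclusion}\label{sec:conclusion}
    We derived the complexity and convergence theorems for RETRO from the inequality $\Phi_{k+1}\le\Phi_k+q-A_k$. The tail bound keeps its original constants, and the bound on the expected iteration count is at least halved. Once moving the size parameter toward a reference value is treated as progress, every aligned iteration makes a fixed amount of progress, and the different kinds of iterations no longer need to be counted.

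\end{document}
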